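\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{LPP-Align: Lossless Prediction-Powered Alignment\\ with Optimal Label Reuse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Pseudo labels make post-training cheap, but the trained model can inherit the teacher's errors. Prediction-powered methods correct each gradient with a few human labels. For non-convex objectives, their guarantees bound a gradient norm and assume fresh labels at every step. We show that the teacher's influence can be removed from the law of the entire training run. For any model and optimizer run with Gaussian gradient noise, our method labels one random subset of a pool of $N$ examples and reuses it at every step. Its trajectory is within total variation $\delta$ of the one that full human labeling would produce. When no single example has outsized influence, the cost is $(1+o(1))(1/\Lambda+1/N)^{-1}$ labels, where $\Lambda$ is the top eigenvalue of the teacher's gradient errors along the whole path, in units of the noise. This is a sharp threshold in the worst case: with a constant fraction fewer labels, every algorithm, biased or not, has total variation error tending to one. An online controller removes the need to know $\Lambda$. For reward modeling and DPO with a large pool and a calibrated teacher, its cost is optimal up to logarithms and a lower-order term for every individual model and optimizer.
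\end{abstract}

\section{Introduction}
\label{sec:intro}

Reward modeling, direct preference optimization (DPO) \citep{dpo} and group relative policy optimization (GRPO) \citep{grpo} all consume human labels, and it is common to replace most of them with the verdicts of a teacher model. The replacement changes what is learned. Model judges have systematic tastes \citep{judge}, and a student can acquire a teacher's traits from data that appear unrelated to them \citep{subliminal}.

Prediction-powered inference (PPI) \citep{ppi} uses a few human labels to cancel the teacher's bias, and PP-SSL \citep{ppssl} applies it to every gradient of a training run. \citet{abc} showed that this unbiased family has a variance floor $S/n$ with $n$ labels per step, where $S$ is the gradient variance that the teacher leaves unexplained. Their method, ABC-Align, goes below the floor by letting some bias back in.

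These analyses leave two gaps. First, they draw new human labels at every step, whereas in practice one labeled set is used many times. Second, they conclude that a gradient norm is small, which does not say \emph{which} stationary point is reached. Even an unbiased estimator passes information about the teacher to the student through its noise (Remark~\ref{rem:leak}). We therefore ask for the strongest form of bias control:

\begin{center}
\textit{How many human labels does it take to obtain, in distribution, the very model\\ that labeling the whole pool would have produced?}
\end{center}

We call such training \emph{lossless}, and we answer the question for optimizers whose gradients carry Gaussian noise. These include Langevin dynamics, diffusion models of SGD, and noisy versions of Adam or GRPO. The main obstacle is feedback. After one step the parameters depend on the labeled set, so later gradients computed on that set are biased, and the usual independence arguments no longer apply. We show that a linear recursion on the example weights cancels this effect. Our contributions are the following.

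\begin{enumerate}[leftmargin=1cm,itemsep=0pt]
\item \textbf{A lossless estimator that reuses its labels.} Freeze the training path and compute the covariance of the ordinary PPI estimate of all its gradients. If this covariance fits under the optimizer's noise and no example dominates, LPP-SSL reproduces the fully labeled run in total variation (Theorem~\ref{thm:main}). No smoothness or convexity is needed. In favorable geometry, one batch of $n$ labels does the work of $n/\mathrm{polylog}$ fresh batches.

\item \textbf{A sharp threshold and an online controller.} The resulting label count cannot be improved by any constant factor in the worst case, even with biased estimators and active labeling (Theorem~\ref{thm:converse}). A controller that buys labels during training is lossless for \emph{every} teacher, so that teacher quality affects only the cost (Theorem~\ref{thm:controller}).

\item \textbf{The label cost of each alignment run.} For reward modeling and DPO with a calibrated teacher, we identify the cost of lossless training, up to logarithms, with the value of a semidefinite program along the random training path (Theorem~\ref{thm:instance}). The lower bound holds for every architecture and optimizer.
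\end{enumerate}

\section{Background and Problem Formulation}
\label{sec:setup}

We write $\norm{\cdot}$ for the Euclidean and operator norms. The letters $C,C_1,C_2,c_0$ denote universal positive constants. All maps are assumed measurable.

\paragraph{Setup.}
A pool of $N\ge2$ inputs $x_1,\dots,x_N$ is public, and the teacher's labels $f(x_i)$ are free. The human labels $y=(y_1,\dots,y_N)$ are arbitrary but fixed, and revealing one has unit cost.

Training lasts $T$ steps. At step $t$, the earlier gradients $\hat g_1,\dots,\hat g_{t-1}$ determine, by arbitrary known rules, the parameter $\theta_t\in\R^d$, a noise covariance $\Xi_t\succ0$, and a map $g_{i,t}$ from labels to $\R^d$ for each example. The \emph{reference run} uses all the human labels:
\begin{equation}
\hat g_t\sim\gN\Bigl(\sum_{i=1}^N g_{i,t}(y_i),\ \Xi_t\Bigr).
\label{eq:ref}
\end{equation}
Full-batch training has $g_{i,t}(\cdot)=\nabla\ell_{\theta_t}(x_i,\cdot)/N$. Mini-batches, clipping, momentum and preconditioning are also covered. We condition on external randomness such as the initialization and the batch order.

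\paragraph{Prediction-powered coordinates.}
Let $c_{i,t}=g_{i,t}(f(x_i))$ be the teacher's gradient. Any other vector computed from the history without human labels may be used instead, such as a tuned control variate. Define
\[
w_t:=\Xi_t^{-1/2}\Bigl(\hat g_t-\sum_i c_{i,t}\Bigr),\qquad
z_{i,t}:=\Xi_t^{-1/2}\bigl(g_{i,t}(y_i)-c_{i,t}\bigr).
\]
The \emph{path} $w=(w_1,\dots,w_T)\in\R^{dT}$ and the gradient sequence determine each other. The reference run becomes $w_t\sim\gN(\sum_i z_{i,t},I)$, and we write $P_y$ for its law. Stacking over time gives vectors $z_i=z_i(w)\in\R^{dT}$. They are \emph{predictable}: block $t$ depends on $w$ only through $w_{<t}$. Computing $z_i$ requires the label $y_i$.

\begin{definition}[Lossless training]
An algorithm that queries labels and outputs a path is \emph{$\delta$-lossless} if, for every $y$, its output law is within total variation $\delta$ of $P_y$.
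\end{definition}

The output law averages over the algorithm's randomness, including the choice of labeled set. Every probabilistic statement about the reference model, whether about convergence, test accuracy or verbosity, then holds for the algorithm's model up to $\delta$. Since \eqref{eq:ref} does not involve the teacher, changing teachers moves the law of the trained model by at most $2\delta$.

\paragraph{Path variance.}
Suppose example $i$ is labeled with probability $p_i\in(0,1]$, independently across $i$. For a fixed path, the PPI estimate of $\sum_i z_i$ is the sum of $\zeta_i:=z_i/p_i$ over the labeled examples. Its covariance is
\[
V_p(w):=\sum_{i=1}^N\frac{1-p_i}{p_i}\,z_i(w)z_i(w)^\top .
\]
For uniform sampling, the relevant summaries are the \emph{path variance} and the \emph{maximal influence},
\[
\Lambda(w):=N\Bigl\|\sum_i z_iz_i^\top\Bigr\|,\qquad M(w):=N\max_i\norm{z_i}.
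\]

\section{LPP-SSL: Lossless Prediction-Powered Semi-Supervised Learning}
\label{sec:lpp}

We construct the estimator in Section~\ref{sec:estimator} and find its label budget when $\Lambda$ is known in Section~\ref{sec:oracle}. Section~\ref{sec:controller} treats unknown $\Lambda$. Appendix~\ref{app:lpp} contains the proofs.

\subsection{A lossless gradient estimator}
\label{sec:estimator}

Fix a slack $\eta\in(0,1/8]$ and a confidence level $L\ge1$, and set
\begin{equation}
v:=C_1L^3/\eta^2,\qquad \epsilon:=c_0(\eta/L)^{5/2}.
\label{eq:params}
\end{equation}
Here $C_1$ is chosen sufficiently large, and then $c_0$ sufficiently small.

Each example receives a random \emph{mark} $(u_i,a_i)$. It adds $u_i\zeta_i$ to the mean of the path and subtracts $a_i\zeta_i\zeta_i^\top$ from the covariance of the noise. The reference run corresponds to the marks $(p_i,0)$, which require every label. The mark $(0,0)$ requires none.

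Let $\varphi_v$ be the density of $\gN(0,v)$. For $p\in(0,1)$, put $\bar p=1-p$, $\gamma=\eta\bar p/v$ and
\[
\chi(x):=\varphi_v(x-p)-\bar p\,\varphi_v(x)-p(1-\gamma)\,\varphi_{v-\bar p}(x-1).
\]
The mark law $\nu_p$ is
\begin{equation}
(u,a)=\begin{cases}
(0,0)&\text{with probability }\bar p,\\
(1,\bar p)&\text{with probability }p(1-\gamma),\\
(U,v)&\text{with probability }p\gamma,
\end{cases}
\label{eq:marks}
\end{equation}
where $U$ has density proportional to $\chi$ on $\mathcal I=[-4\sqrt{vL},4\sqrt{vL}]$. For $p=1$ the mark is $(1,0)$. Thus almost all labeled examples keep their PPI weight. A small fraction get a random weight, which cancels the non-Gaussian part of the sampling error.

\begin{lemma}[Gaussian splitting]
\label{lem:split}
The function $\chi$ is positive on $\mathcal I$, so $\nu_p$ is well defined. Moreover $\E_{\nu_p}[a]\le(1+\eta)p\bar p$, and the signed measure
\[
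e_p:=\int\gN(u,v-a)\,\nu_p(du,da)-\gN(p,v)
\]
satisfies $|e_p|(\R)\le e^{-L}$. Here $\gN(u,0)$ is the point mass at $u$.
\end{lemma}

Algorithm~\ref{alg:lpp} draws the marks once. It then runs a Kalman filter whose prior covariance is the \emph{negative} matrix $-\diag(a)$. The weight update compensates for the dependence of $\theta_t$ on the labeled set. Each step takes time polynomial in $d$ and the number of labels, in addition to the gradient evaluations.

\begin{algorithm}[h]
\caption{LPP-SSL}
\label{alg:lpp}
\begin{algorithmic}[1]
\REQUIRE Rates $p_1,\dots,p_N$; parameters $\eta,L$
\STATE Draw independent marks $(u_i,a_i)\sim\nu_{p_i}$, and label the set $\mathcal S=\{i:(u_i,a_i)\ne(0,0)\}$
\STATE $u\leftarrow(u_i)_{i\in\mathcal S}$,\quad $A\leftarrow\diag(a_i)_{i\in\mathcal S}$
\FOR{$t=1,\dots,T$}
\STATE $Z\leftarrow[\,z_{i,t}/p_i\,]_{i\in\mathcal S}$,\quad $\Omega\leftarrow I-ZAZ^\top$;\quad abort unless $\Omega\succ0$
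\STATE Draw $w_t\sim\gN(Zu,\Omega)$, and give the optimizer $\hat g_t=\sum_{i=1}^N c_{i,t}+\Xi_t^{1/2}w_t$
\STATE $u\leftarrow u-AZ^\top\Omega^{-1}(w_t-Zu)$,\quad then $A\leftarrow A+AZ^\top\Omega^{-1}ZA$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Lossless label reuse]
\label{thm:main}
Fix any run, teacher and labels $y$. Let $\gA$ be the set of paths on which
\[
\norm{V_p(w)}\le1-4\eta\qquad\text{and}\qquad \norm{z_i(w)}\le\epsilon p_i\ \text{ for every $i$ with }p_i<1 .
\]
The output law $\widehat P_y$ of Algorithm~\ref{alg:lpp}, with abort counted as a separate outcome, satisfies
\[
\TV(\widehat P_y,P_y)\le 4Ne^{-L}+P_y(\gA^c).
\]
\end{theorem}

The hypothesis concerns only the reference run, whose path is independent of the labeled set. Feedback therefore costs nothing beyond the variance that one would compute by ignoring it. The proof (Appendix~\ref{app:main}) reverses the order of sampling. It draws the path from $P_y$ first, and then generates a labeled set that explains the path, one example at a time.

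\subsection{Oracle-optimal label budget}
\label{sec:oracle}

\begin{corollary}[Uniform labeling]
\label{cor:uniform}
Let $\Lambda,M>0$ and $\delta\in(0,1)$. Set $L=\log(4N/\delta)$ and
\[
n^\star:=\Bigl(\frac1\Lambda+\frac1N\Bigr)^{-1},\qquad
n:=\min\Bigl\{N,\ \max\Bigl\{\frac{n^\star}{1-4\eta},\ \frac M\epsilon\Bigr\}\Bigr\}.
\]
With $p_i=n/N$, Algorithm~\ref{alg:lpp} uses $\mathrm{Binomial}(N,n/N)$ labels and has error at most $\delta+P_y(\Lambda(w)>\Lambda\text{ or }M(w)>M)$.
\end{corollary}

This follows from Theorem~\ref{thm:main} because $\norm{V_p(w)}=(1/n-1/N)\Lambda(w)$. The cost is $(1+o(1))n^\star$ whenever $ML^{5/2}=o(n^\star)$.

\paragraph{Comparison with the variance floor.}
Consider full-batch training with $\Xi_t=s^2I$. Let $d_{i,t}$ be the difference between the human and teacher gradients of example $i$, and suppose $\norm{d_{i,t}}\le G$. Let $\lambda_t$ be the top eigenvalue of $\frac1N\sum_i d_{i,t}d_{i,t}^\top$. Then
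\[
M(w)\le\frac{G\sqrt T}{s},\qquad \frac{\max_t\lambda_t}{s^2}\le\Lambda(w)\le\frac{\sum_t\lambda_t}{s^2}.
\]
The floor of \citet{abc} involves the trace of such a matrix and is paid at each step. The path variance involves a top eigenvalue, and it accumulates only to the extent that different steps ask about the same errors.

If the errors at different steps are orthogonal over the pool, the lower bound on $\Lambda(w)$ is an equality. Take $d=1$, $\lambda_t=1$, $G=O(1)$ and $s^2=1/n$. Then $(1+O(\eta))n$ labels serve a constant times $\epsilon^2n$ adaptive steps, each with independent noise of the size that a fresh batch of $n$ labels would give.

\begin{theorem}[Sharp threshold]
\label{thm:converse}
The following hold for all algorithms, including those that choose their queries adaptively.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Fix $\kappa\in(0,1)$ and let $\Lambda\to\infty$. Put $k=2\lceil\Lambda^{2/3}\rceil$, and let $N\ge\Lambda$ be a multiple of $k$. There is a one-step run with binary labels that has $\Lambda(w)=\Lambda$ and $M(w)=O(\Lambda^{5/6})$ for every $y$, on which any algorithm with at most $(1-\kappa)n^\star$ queries has $\max_y\TV(\widehat P_y,P_y)\to1$.
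\item For every integer $M\ge2$, there is a one-step run with $\Lambda(w)=1$ and $M(w)=M$ on which any $1/(8M)$-lossless algorithm makes at least $M/4$ queries in expectation.
\end{enumerate}
\end{theorem}

Both terms of Corollary~\ref{cor:uniform} are therefore needed, the first with its exact constant. Appendix~\ref{app:converse} proves the theorem and the next remark.

\begin{remark}[Unbiased is not lossless]
\label{rem:leak}
The run in (i) has $k$ groups of examples. Make the teacher exact on half of the groups. Consider the plain PPI gradient with rates $n/N$, plus independent noise $\gN(0,\beta I)$ for any $\beta\le1$. Its total variation error tends to one whenever $\Lambda\le n\le N/2$ and $n=o(\Lambda^{4/3})$, because its variance reveals where the teacher errs. For $N$ polynomial in $\Lambda$, LPP-SSL has vanishing error with $(1+o(1))\Lambda$ labels.
\end{remark}

\subsection{Online controller and end-to-end label cost}
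\label{sec:controller}

The path variance depends on the hidden labels. We now monitor it during training and buy more labels as needed. Given $\delta\in(0,1)$, use $\eta=1/8$ and $L=10\log(2N/\delta)$ in \eqref{eq:params}.

\paragraph{Pieces and proposals.}
To let rates vary over time, we divide each example into \emph{pieces}. A predictable rule makes exactly one piece $\alpha$ of example $i$ active at each step. We set $z_{\alpha,t}=z_{i,t}$ when $\alpha$ is active and $z_{\alpha,t}=0$ otherwise. Since $\sum_\alpha z_\alpha=\sum_i z_i$, Theorem~\ref{thm:main} applies with pieces in place of examples. A piece has no effect on Algorithm~\ref{alg:lpp} before it is first active, so its label is requested only then.

A \emph{proposal} consists of such a division into at most $N^2$ pieces, made without human labels, and rates $p^0_\alpha\in[1/N,1]$. We require $\norm{z_\alpha}\le\epsilon p^0_\alpha$ whenever $p^0_\alpha<1$, for all paths and labels. Let $\Pi(w)$ be the sum of $p^0_\alpha$ over the pieces that are ever active on $w$.

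\paragraph{The controller.}
Epoch $e=0,1,\dots,\lceil\log_2N\rceil$ uses the rates $p^e_\alpha=\min\{1,2^ep^0_\alpha\}$. It has its own marks, its own copy of Algorithm~\ref{alg:lpp}, and independent pilot bits $\beta^e_\alpha\sim\mathrm{Bernoulli}(p^e_\alpha)$. Training starts in epoch $0$. Suppose the current epoch $e$ began at step $t_e$. Before step $t$, label the active pieces with $\beta^e_\alpha=1$ and test whether
\begin{equation}
\Bigl\|\sum_\alpha\beta^e_\alpha\,\frac{1-p^e_\alpha}{(p^e_\alpha)^2}\,z_{\alpha,[t_e,t]}\,z_{\alpha,[t_e,t]}^\top\Bigr\|\le\frac14 ,
\label{eq:test}
\end{equation}
where the subscript restricts a vector to steps $t_e,\dots,t$. If the test passes, epoch $e$ performs step $t$. Otherwise epoch $e+1$ begins at step $t$ and the test is repeated. The last epoch has all rates equal to one and always passes.

\begin{theorem}[Lossless for every teacher]
\label{thm:controller}
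For any proposal, the controller is $\delta$-lossless. For every $y$, its expected number of labels is at most
\[
1+4\,\E_{w\sim P_y}\Bigl[\max\{1,16\norm{V_{p^0}(w)}\}\,\Pi(w)\Bigr].
\]
\end{theorem}

The proof is in Appendix~\ref{app:controller}. Using one piece per example with $p^0_\alpha=\min\{1,M/(\epsilon N)\}$ gives the following.

\begin{corollary}[End-to-end label cost]
\label{cor:end}
Suppose a number $M\ge1$ is known that bounds $M(w)$ for all paths and labels, for example through gradient clipping. There is a $\delta$-lossless algorithm whose expected number of labels, for every $y$, is at most
\[
64\,\E_{w\sim P_y}[\Lambda(w)]+CM\log^{5/2}(2N/\delta).
\]
\end{corollary}

\section{LPP-Align for Prediction-Powered Alignment}
\label{sec:align}

LPP-Align is LPP-SSL applied to an alignment objective. For preference learning, we can determine the label cost of each individual run.

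\subsection{LPP-Align for offline preference learning: RM and DPO}

Reward modeling and DPO use a logistic loss with label $y_i\in\{0,1\}$ and a scalar margin $\Delta_i(\theta)$. As \citet{abc} note, its gradient is $(\mathrm{sigmoid}(\Delta_i)-y_i)\nabla\Delta_i$. With soft teacher labels $f_i$, this gives
\[
z_i(w)=(y_i-f_i)\,J_i(w),
\]
where $J_i$ is predictable and can be computed without labels. For full batches, $J_{i,t}=-\Xi_t^{-1/2}\nabla\Delta_i(\theta_t)/N$.

\begin{assumption}[Large pool]
\label{asm:pool}
For a known $M\ge1$, we have $\norm{J_i(w)}\le M/N$ for all $i,w$. Also $N\ge2M^2$ and $f_i\in[1/N,1-1/N]$.
\end{assumption}

Put $\tilde J_i=\sqrt{f_i(1-f_i)}\,J_i$. Let $K(w)$ be the $N\times N$ matrix with entries $\inner{\tilde J_i}{\tilde J_j}$, which is a tangent kernel summed along the path. Define
\begin{equation}
\Gamma(w):=\min\Bigl\{\sum_i r_i:\ \diag(r)\succeq K(w)\Bigr\}
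=\max\bigl\{\inner{K(w)}{X}:\ X\succeq0,\ X_{ii}=1\ \forall i\bigr\}.
\label{eq:gamma}
\end{equation}
The equality is semidefinite programming duality. The number $\Gamma(w)$ is the budget of the best label allocation chosen with hindsight of the path.

We require algorithms to be lossless for all labels. We measure their cost when the teacher is calibrated, meaning that $y_i\sim\mathrm{Bernoulli}(f_i)$ independently.

\begin{theorem}[Label cost of every run]
\label{thm:instance}
Consider any run satisfying Assumption~\ref{asm:pool}. Let $\bar\Gamma$ be the mean of $\Gamma(w)$ over calibrated labels $y$ and $w\sim P_y$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item For every $\delta\in(0,1)$, a suitable proposal makes the controller $\delta$-lossless with expected cost at most
\[
C\,\bar\Gamma\log N\log^2(2T)+CM\log^{5/2}(2N/\delta).
\]
\item Every $\delta$-lossless algorithm with $\delta\le N^{-3}$, even one that labels actively, has expected cost at least
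\[
\frac{\bar\Gamma}{1+M^2/N}-CM .
\]
\end{enumerate}
\end{theorem}

On a given path, $\Gamma$ scales with the inverse square of the noise level and $M$ only with its inverse. Once $\bar\Gamma$ exceeds a large multiple of $M$, the two bounds agree up to logarithms. Part (ii) is a high-precision statement, and Theorem~\ref{thm:converse} is its worst-case counterpart at constant error. Both parts are proved in Appendix~\ref{app:align}.

\subsection{LPP-Align for on-policy GRPO}

Let $x_i$ be a prompt and $y_i$ its human-written reference answer, and fix the random seeds used for rollouts. The rollouts of $\pi_{\theta_t}$, their rewards and their normalized advantages are then functions of the history and of $y_i$. The same holds for the group gradient $g_{i,t}(y_i)$. Noisy on-policy GRPO is therefore a run of the form \eqref{eq:ref}, and Theorems~\ref{thm:main} and~\ref{thm:controller} apply as stated. Neither result needs the update to be linear in the reward or to be the gradient of an objective.

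\section{Related Work}

\paragraph{Prediction-powered training.}
PPI corrections have been used for training by \citet{drst}, \citet{ppssl}, \citet{svrg}, \citet{sfyraki} and \citet{abc}, and combined with active labeling by \citet{active}. These works control variance, risk or stationarity. They do not control the law of the trained model.

\paragraph{Stochastic-gradient sampling.}
Subtracting the sampling covariance from the injected noise is a known device \citep{ma}. The closest trajectory-level guarantees are those of \citet{das}, which use fresh batches and have error polynomial in the batch size. \citet{ccdr} sample from log-concave targets to high accuracy using fresh stochastic gradients, at a cost governed by the squared norm of the gradient noise. They count oracle calls, while we count distinct labels.

For $T=1$, our task is a reduction to a Gaussian experiment in the sense of Le Cam, in the tradition of \citet{nussbaum}. Our contribution concerns reuse under feedback. Lemma~\ref{lem:split} draws on the idea of truncating a signed kernel \citep{lou} and on the residual distribution of speculative decoding \citep{spec}.

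\paragraph{Adaptive data analysis.}
Reusing a sample for adaptive queries is the subject of \citet{dwork}. Recently, \citet{ada} showed that $\tilde O(\sqrt T/s+1/s^2)$ samples answer $T$ bounded queries to accuracy $s$. That guarantee bounds the size of each error, whereas ours fixes the joint law of all the errors. The stronger requirement is why $\Lambda$ replaces $1/s^2$. Revealing the sample one element at a time given the transcript is an idea found in their analysis and in \citet{audit}. Our proof uses explicit Gaussian hybrids in place of differential privacy.

\paragraph{Survey sampling and online covering.}
Theorem~\ref{thm:instance}(ii) can be read as a pathwise matrix version of the bound of \citet{godambe}. The allocation in part (i) solves an online semidefinite covering problem \citep{elad} by entropic regularization \citep{bcn}, and its analysis uses the classical Rademacher--Menshov decomposition.

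\section{Conclusion}

For training with Gaussian gradient noise, a teacher can reduce the number of human labels without influencing the law of the trained model. One labeled set suffices for the whole run, and its size is set by the variance of the teacher's errors along the path.

The results have limits. The reference run must contain noise, and $n^\star$ approaches $N$ as the noise vanishes. We reproduce the whole trajectory, and fewer labels may suffice for the final model of a run that forgets its past. We have not optimized the logarithmic factors or tested the method empirically.

\appendix
\section*{Appendix}

\section{Proofs for Section~\ref{sec:lpp}}
\label{app:lpp}

We use the matrix Freedman inequality \citep[Theorem~1.2]{tropp}. Consider a martingale of symmetric $D\times D$ matrices, started at zero, whose increments have top eigenvalue at most $b$. The probability that its top eigenvalue reaches $x$ at a time when its predictable quadratic variation has norm at most $\sigma^2$ is at most $D\exp(-x^2/(2\sigma^2+2bx/3))$.

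We need the following consequence. Let $X_j$ be adapted matrices supported on a fixed subspace of dimension at most $D$. Suppose $0\preceq X_j\preceq bI$ and $\sum_j\E[X_j\mid\text{past}]\preceq\lambda I$ with $\lambda\le1$. Since $X_j^2\preceq bX_j$, we may take $\sigma^2=b$, and so
\begin{equation}
\Pr\Bigl(\Bigl\|\sum_jX_j\Bigr\|>\lambda+x\Bigr)\le D\,e^{-x^2/(3b)}\qquad(0<x\le1).
\label{eq:freedman}
\end{equation}

\subsection{Proof of Lemma~\ref{lem:split}}

Write $s=x/v$, $\tau=1/v$ and $\varrho=\sqrt{L/v}$. On $\mathcal I$ we have $|s|\le4\varrho$ and $\tau\le\varrho^2$, with $\varrho\le C_1^{-1/2}$. Direct calculation gives
\[
E_0:=\frac{\varphi_v(x-p)}{\varphi_v(x)}=e^{ps-p^2\tau/2},\qquad
E_1:=\frac{\varphi_{v-\bar p}(x-1)}{\varphi_v(x)}=\frac1{\sqrt{1-\bar p\tau}}\exp\Bigl(\frac{2s-\bar ps^2-\tau}{2(1-\bar p\tau)}\Bigr).
\]
The function $F=E_0-\bar p-pE_1$ is smooth in $(p,s,\tau)\in[0,1]\times[-1,1]\times[0,\frac12]$. It vanishes at $p=0$ and $p=1$, so $F/(p\bar p)$ extends smoothly to this compact set. Up to terms of order $|s|^3+|s|\tau+\tau^2$,
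\[
E_0=1+ps+\tfrac{p^2}2(s^2-\tau),\qquad E_1=1+s+\tfrac p2(s^2-\tau).
\]
The coefficients of $1,s,s^2,\tau$ in $F$ therefore vanish. Taylor's theorem, applied to $F/(p\bar p)$, gives $|F|\le C_2\,p\bar p\,\varrho^3$ on $\mathcal I$, with $C_2$ independent of $C_1$.

For large $C_1$, we have $E_1\ge\frac12$ on $\mathcal I$ and $\gamma=\sqrt{C_1}\,\bar p\varrho^3\ge4C_2\bar p\varrho^3$. Hence $\chi=\varphi_v\cdot(F+p\gamma E_1)>0$ on $\mathcal I$. Also $\E[a]\le p\bar p+p\gamma v=(1+\eta)p\bar p$.

Finally, $\int\chi=p\gamma$, and $e_p$ has density $p\gamma\,\chi\mathbf 1_{\mathcal I}/\int_{\mathcal I}\chi-\chi$. Thus
\[
|e_p|(\R)\le2\int_{\mathcal I^c}|\chi|\le4\Pr\bigl(|\gN(0,v)|>3\sqrt{vL}\bigr)\le8e^{-9L/2}\le e^{-L}.\qquad\square
\]

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\noindent\textbf{Step 1: The density for fixed marks.}
For any list of marks $m=(u_i,a_i)_{i\le N}$ with $a_i\ge0$, define
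\[
\mu_m(w)=\sum_i u_i\zeta_i(w),\qquad \Sigma_m(w)=I-\sum_i a_i\zeta_i(w)\zeta_i(w)^\top .
\]
Let $q_m(w)$ be the density of $\gN(\mu_m(w),\Sigma_m(w))$ at the point $w$ if $\Sigma_m(w)\succ0$, and zero otherwise. We claim that the loop of Algorithm~\ref{alg:lpp}, run with marks $m$, has density $q_m$ on the event that it does not abort.

Fix $w$ and freeze the vectors $\zeta_i(w)$. Suppose that, given the first $t-1$ blocks, the remaining blocks of the frozen Gaussian have mean $Z_{\ge t}u$ and covariance $I-Z_{\ge t}AZ_{\ge t}^\top$. Here $Z_{\ge t}$ has columns $(\zeta_{i,t},\dots,\zeta_{i,T})$. This holds at $t=1$. Then block $t$ has law $\gN(Zu,\Omega)$, and its cross-covariance with the later blocks is $-Z_{>t}AZ^\top$. Conditioning on block $t$ preserves the form of the law, with $u$ and $A$ updated as in line~6.

The matrices $\Omega$ are the successive Schur complements of $\Sigma_m(w)$. They are all positive definite exactly when $\Sigma_m(w)$ is. By predictability, an execution that has produced $w_{<t}$ uses the frozen quantities at step $t$. The product of its conditional densities is therefore $q_m(w)$, which proves the claim. In particular,
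\begin{equation}
\int q_m(w)\,dw\le1\qquad\text{for every fixed }m.
\label{eq:mass}
\end{equation}
The marks $m^0=(p_i,0)_{i\le N}$ give the density of $P_y$.

\medskip\noindent\textbf{Step 2: Changing one mark.}
Suppose the $i$th mark of $m$ is $(p_i,0)$, and let $m[u,a]$ be the list with that mark replaced by $(u,a)$. Fix $w$ with $\Sigma=\Sigma_m(w)\succ0$, and put
\[
\rho^2=\zeta_i^\top\Sigma^{-1}\zeta_i,\qquad h=\zeta_i^\top\Sigma^{-1}(w-\mu_m(w)).
\]
Assume $v\rho^2\le\frac12$. For $0\le a\le v$ and $x=u-p_i$, the Sherman--Morrison formula and the matrix determinant lemma give
\begin{equation}
R(u,a):=\frac{q_{m[u,a]}(w)}{q_m(w)}=\frac1{\sqrt{1-a\rho^2}}\exp\Bigl(\frac{2xh-x^2\rho^2-ah^2}{2(1-a\rho^2)}\Bigr).
\label{eq:ratio}
\end{equation}
Convolving along the frozen vector $\zeta_i$ shows that $R(u,a)$ is the average of $R(u',v)$ over $u'\sim\gN(u,v-a)$. Since $R(p_i,0)=1$, it follows that
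\begin{equation}
\bar R:=\int R\,d\nu_{p_i}=1+\int R(u',v)\,e_{p_i}(du').
\label{eq:norm}
\end{equation}

\medskip\noindent\textbf{Step 3: Drawing the marks after the path.}
We define a process that may be killed. Draw $w\sim P_y$, and kill the process if $w\notin\gA$. Starting from $m^0$, round $i=1,\dots,N$ replaces the $i$th mark to produce $m^i$. Rounds with $p_i=1$ change nothing. Let $\bar\rho=\epsilon/\sqrt\eta$. Each other round applies the following rules, with $\rho,h,R,\bar R$ computed at $m=m^{i-1}$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Kill the process if $\|\sum_{j<i}a_j\zeta_j\zeta_j^\top\|>1-\eta$.
\item Kill it if $|h|>\bar\rho\sqrt{2L}$.
\item Otherwise draw the $i$th mark from the sub-probability measure $R\,\nu_{p_i}/\max\{1,\bar R\}$. Kill the process with the remaining probability $(1-\bar R)_+$.
\end{enumerate}
After (a) is passed, we have $\Sigma\succeq\eta I$ and $\norm{\zeta_i}\le\epsilon$, so $\rho\le\bar\rho$. By \eqref{eq:params}, $\sqrt v\,\bar\rho=c_0\sqrt{C_1}\,\eta/L$. Hence $v\rho^2\le\frac12$ and Step~2 applies. On the support of $\nu_{p_i}$ we have $|x|\le5\sqrt{vL}$. After (b) is passed, \eqref{eq:ratio} therefore gives, on that support,
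\begin{equation}
\log R\le a\rho^2+2|x||h|\le v\bar\rho^2+15L\sqrt v\,\bar\rho\le\log(1+\eta).
\label{eq:Rbound}
\end{equation}

Let $\mathsf S_i$ be the joint law of $w$ and the first $i$ marks, restricted to survival through round $i$. Each round multiplies the density by at most $R$. By induction,
\begin{equation}
\mathsf S_i\ \le\ q_{m^i}(w)\,dw\prod_{j\le i}\nu_{p_j}(du_j,da_j).
\label{eq:dom}
\end{equation}
Combining \eqref{eq:dom} at $i-1$ with \eqref{eq:mass} shows that, for every deterministic $(u,a)\in\R\times[0,v]$,
\begin{equation}
\E\bigl[R(u,a)\,\mathbf 1\{\text{round $i$ passes (a)}\}\bigr]\le1 .
\label{eq:super}
\end{equation}

\medskip\noindent\textbf{Step 4: The process is rarely killed.}
By \eqref{eq:norm}, \eqref{eq:super} and Lemma~\ref{lem:split}, rule (c) kills in round $i$ with probability at most $|e_{p_i}|(\R)\le e^{-L}$.

For rule (b), take $x=\pm\sqrt{2L}/\bar\rho$. When (b) kills, $R(p_i+x,0)=e^{xh-x^2\rho^2/2}$ exceeds $e^{L}$ for one of the two signs. By \eqref{eq:super} and Markov's inequality, this has probability at most $2e^{-L}$ per round.

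For rule (a), condition on $w\in\gA$, so that the vectors $\zeta_i$ are fixed. Let $X_i=a_i\zeta_i\zeta_i^\top$ if round $i$ draws a mark, and $X_i=0$ otherwise. Then $\norm{X_i}\le v\epsilon^2$. By \eqref{eq:Rbound} and Lemma~\ref{lem:split},
\[
\sum_i\E[X_i\mid\text{past}]\preceq(1+\eta)^2\sum_i p_i(1-p_i)\zeta_i\zeta_i^\top=(1+\eta)^2V_p(w)\preceq(1-2\eta)I .
\]
The $X_i$ are supported on a subspace of dimension at most $N$. By \eqref{eq:freedman}, the probability that (a) ever kills is at most $N\exp(-\eta^2/(3v\epsilon^2))\le Ne^{-L}$.

\medskip\noindent\textbf{Step 5: Conclusion.}
The $w$-marginal of $\mathsf S_N$ has mass at least $1-P_y(\gA^c)-4Ne^{-L}$. It is dominated by $P_y$ by construction. It is dominated by $\widehat P_y$ by \eqref{eq:dom} and Step~1. Two probability measures that dominate a common measure of mass $1-\delta'$ are within total variation $\delta'$. \hfill$\square$

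\subsection{Proof of Theorem~\ref{thm:converse} and Remark~\ref{rem:leak}}
\label{app:converse}

\noindent\textbf{Part (i).}
Divide the pool into $k$ groups of size $N_0=N/k$. For $i$ in group $j$, let
\[
z_i=\frac{\sqrt{k\Lambda}}N\,(2y_i-1)\,\mathbf e_j\in\R^k,\qquad y_i\in\{0,1\}.
\]
This is one step of a linear reward model with teacher $f\equiv\frac12$. It has $\Lambda(w)=\Lambda$ and $M(w)=\sqrt{k\Lambda}$. Put $\mu=\sum_i z_i$. Under every $P_y$, the event $\norm{w-\mu}^2\le(1+\kappa/2)k$ has the same probability, which tends to one. It suffices to find a prior on $y$ under which this event has vanishing probability for the algorithm. We count an abort as an arbitrary output.

Let $b=\lceil\Lambda^{1/6}\rceil$. Draw $\vartheta_j\sim\mathrm{Beta}(b,b)$ independently, and give group $j$ independent $\mathrm{Bernoulli}(\vartheta_j)$ labels. Condition on the algorithm's coins and observations. Suppose it has seen $n_j$ labels in group $j$, and let $\bar\vartheta_j$ be the posterior mean of $\vartheta_j$. The likelihood factorizes over groups, so the coordinates $\mu_j$ remain independent. The beta-binomial variance formula gives their conditional variances as
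\[
\mathcal V_j=4\bar\vartheta_j(1-\bar\vartheta_j)\,\frac{k\Lambda}{N^2}\,\phi(n_j),\qquad
\phi(x)=\frac{(N_0-x)(N_0+2b)}{x+2b+1}.
\]
By Jensen's inequality, $\E(\bar\vartheta_j-\frac12)^{10}\le\E(\vartheta_j-\frac12)^{10}=O(b^{-5})$. Since $k=O(b^4)$, we get $\max_j|\bar\vartheta_j-\frac12|\to0$ in probability.

Let $n=(1-\kappa)n^\star$, and note that $n^\star\ge\Lambda/2$, so $b=o(n/k)$. The function $\phi$ is convex and decreasing. With probability tending to one, therefore,
\[
\frac1k\sum_j\mathcal V_j\ge(1-o(1))\frac{k\Lambda}{N^2}\,\phi(n/k)\ge(1-o(1))\,\Lambda\Bigl(\frac1n-\frac1N\Bigr)\ge\frac{1-o(1)}{1-\kappa}.
\]

Let $\bar\mu$ be the posterior mean of $\mu$, and let $Y=\mu-\bar\mu$. We have $Y_j^2\le4\Lambda/k=o(k)$, so the conditional variance of $\norm Y^2$ is at most $o(k)\sum_j\mathcal V_j$. By Chebyshev's inequality, $\norm Y^2\ge(1+3\kappa/4)k$ with probability tending to one.

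Let $o$ be a unit vector parallel to $w-\bar\mu$, which is fixed by the conditioning. Then $\norm{w-\mu}^2\ge\norm Y^2-\inner oY^2$, and $\inner oY^2$ has conditional mean at most $\max_j\mathcal V_j=o(k)$. Hence $\norm{w-\mu}^2>(1+\kappa/2)k$ with probability tending to one.

\medskip\noindent\textbf{Part (ii).}
Take $N=M^2$ and $z_i=(2y_i-1)\mathbf e_i/M\in\R^N$. Flipping $y_i$ changes $P_y$ by $\Pr(|\gN(0,1)|\le1/M)\ge1/(2M)$ in total variation. It changes the algorithm's output law by at most the probability of querying $i$. That probability is therefore at least $1/(2M)-2/(8M)=1/(4M)$. Summing over $i$ gives $M/4$.

\medskip\noindent\textbf{Remark~\ref{rem:leak}.}
Now $z_i=0$ on half of the groups. Sum $(w_j-\mu_j)^2$ over the other half, and subtract the same sum over the exact half. Under $P_y$ this statistic has mean zero and variance $O(k)$. Under PPI its mean is $\frac k2\Lambda(1/n-1/N)\ge k\Lambda/(4n)$, which is much larger than $\sqrt k$. The coordinates of the sampling error are independent. Each has variance at most $1$ and is a sum of independent terms bounded by $\sqrt{k\Lambda}/n=o(1)$, so its fourth moment is bounded. The statistic thus still has variance $O(k)$, and Chebyshev's inequality separates the two laws. \hfill$\square$

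\subsection{Proof of Theorem~\ref{thm:controller}}
\label{app:controller}

There are at most $N$ epochs, and hence at most $N^3$ pairs $(\alpha,e)$.

\medskip\noindent\textbf{Step 1: Losslessness.}
Fix $y$ and all the pilot bits. The epoch that performs step $t$ is then a function of $w_{<t}$. So the controller is Algorithm~\ref{alg:lpp} applied to the pieces $(\alpha,e)$ with rates $p^e_\alpha$. The norm condition in $\gA$ holds by the definition of a proposal. The matrix $V_p$ is block diagonal, with one block per epoch. It remains to bound the probability that some block has norm above $1-4\eta=\frac12$, when $w\sim P_y$ is independent of the pilot bits.

Fix $w$ and the pilot bits of the epochs before $e$. These determine whether epoch $e$ begins, and if so they determine $t_e$. Let $t^*$ be the first $t$, if there is one, at which the mean of the matrix in \eqref{eq:test} has norm above $\frac12$. The block of epoch $e$ can have norm above $\frac12$ only if the test passes at $t^*$.

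Along a top eigenvector of that mean, the quadratic form in \eqref{eq:test} is a sum of independent variables in $[0,\epsilon^2]$ with mean above $\frac12$. By the Chernoff bound, the test passes with probability at most $e^{-1/(16\epsilon^2)}\le e^{-L}$.

Now average Theorem~\ref{thm:main} over the pilot bits. The joint law of the pilot bits and the output is within $5N^3e^{-L}\le\delta$ of the product of the pilot law and $P_y$.

\medskip\noindent\textbf{Step 2: Cost.}
Call $(\alpha,e)$ \emph{touched} if $\alpha$ is active at a step where epoch $e$ runs its test. Neither the pilot bit nor the mark of a pair has any effect before the pair is touched. The expected number of labels is therefore at most the expectation of $2\sum_{\text{touched}}p^e_\alpha$. This quantity never exceeds $2N^3$.

Work under the product law and fix $w$. Let $e^*$ be the least $e\ge0$ with $2^e\ge8\norm{V_{p^0}(w)}$. We claim that the controller is unlikely to go beyond epoch $e^*$. This is trivial if there is no later epoch. Otherwise, note that $(1-p^e_\alpha)/p^e_\alpha\le2^{-e}(1-p^0_\alpha)/p^0_\alpha$. So the pilot matrix of epoch $e^*$, taken over all of $[1,T]$, has mean at most $\frac18I$. By \eqref{eq:freedman} with $b=\epsilon^2$, its norm is at most $\frac14$ except with probability $N^2e^{-L}$. Every matrix tested in that epoch is a principal submatrix of this one, which proves the claim.

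On this event,
\[
2\sum_{\text{touched}}p^e_\alpha\le4\cdot2^{e^*}\Pi(w)\le4\max\{1,16\norm{V_{p^0}(w)}\}\,\Pi(w).
\]
The exceptional event and the passage to the product law add at most $2N^3(N^2+5N^3)e^{-L}\le1$. \hfill$\square$

\section{Proofs for Section~\ref{sec:align}}
\label{app:align}

Write $\iota=M/N$, so that $\norm{J_i}\le\iota$ and $N\iota^2\le\frac12$. Suppose each block $\omega_t$ is standard Gaussian given $w_{<t}$. Since $J_i$ is predictable, the usual exponential martingale gives
\begin{equation}
\E\,e^{x\inner{J_i}\omega}\le e^{x^2\iota^2/2}\qquad(x\in\R).
\label{eq:subg}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:instance}(i)}

\noindent\textbf{Step 1: An online allocation.}
Let $K_t$ be the kernel $K$ computed from steps $1,\dots,t$. It is known before step $t$, and $K_t\preceq K$. Set $r^0_i=1/N$, and let $r^t$ minimize
\[
\sum_i\bigl(r_i\log(r_i/r^{t-1}_i)-r_i\bigr)\quad\text{subject to}\quad\diag(r)\succeq K_t .
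\]
Raising a coordinate up to $r^{t-1}_i$ preserves feasibility and lowers the objective, so $r^t\ge r^{t-1}$. A minimizer $r^\star$ of \eqref{eq:gamma} is feasible at every $t$. First-order optimality gives
\[
\sum_i(r^t_i-r^{t-1}_i)\le\sum_i r^t_i\log\frac{r^t_i}{r^{t-1}_i}\le\sum_i r^\star_i\log\frac{r^t_i}{r^{t-1}_i}.
\]
Summing over $t$ shows that $\mathcal R=\sum_i r^T_i$ satisfies $\mathcal R\le1+\Gamma\log(N\mathcal R)$. Since $\Gamma\le N\norm K\le N$, this forces $\log(N\mathcal R)\le C\log N$. Hence $\mathcal R\le1+C\,\Gamma\log N$.

\medskip\noindent\textbf{Step 2: The proposal.}
Let $\ell=1+\lceil\log_2T\rceil$. The rate of example $i$ at step $t$ is $\max\{2\ell^2r^t_i,\ \iota/\epsilon\}$, rounded up to a power of two and capped at $1$. There is one piece for each possible value of this rate, which gives at most $N(1+\log_2N)\le N^2$ pieces. Each piece is active on an interval of steps. This is a valid proposal, and summing geometric series gives
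\begin{equation}
\Pi(w)\le8\ell^2\mathcal R+4M/\epsilon .
\label{eq:Pi}
\end{equation}

Let $J_\alpha$ be the restriction of $J_i$ to the interval of piece $\alpha$. Put $H_i=\sum_\alpha J_\alpha J_\alpha^\top/p^0_\alpha$, where the sum is over the pieces of $i$ with rate below $1$. Then $\norm{H_i}\le\epsilon$ and $V_{p^0}\preceq\sum_i(y_i-f_i)^2H_i$. We claim that, on every path,
\begin{equation}
\sum_i f_i(1-f_i)H_i\preceq I .
\label{eq:anticipated}
\end{equation}
Fix a unit vector $o\in\R^{dT}$, and write $o_D$ for its restriction to a set $D$ of steps. The interval of each piece is a disjoint union of at most $2\ell$ dyadic intervals. If one of them, $D$, ends at step $t$, then the piece has rate at least $2\ell^2r^t_i$. Moreover, $\diag(r^t)\succeq K_t$ implies $\sum_i\inner{o_D}{\tilde J_i}^2/r^t_i\le\norm{o_D}^2$. By Cauchy--Schwarz, the quadratic form of the left side of \eqref{eq:anticipated} at $o$ is at most $\frac{2\ell}{2\ell^2}\sum_{D\text{ dyadic}}\norm{o_D}^2$. This is at most $1$, since each step lies in at most $\ell$ dyadic intervals.

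\medskip\noindent\textbf{Step 3: The realized variance.}
Let $Q$ be the law under which $y$ is calibrated and $w$ is an independent standard Gaussian vector. Condition on $w$, and apply \eqref{eq:freedman} using \eqref{eq:anticipated}. This gives
\[
Q\bigl(\norm{V_{p^0}}>2\bigr)\le N^2e^{-1/(3\epsilon)}\le N^{-8}.
\]
The true joint law of $(y,w)$ has a density $\mathcal D$ with respect to $Q$, and $\mathcal D\le\exp(\sum_i(y_i-f_i)\inner{J_i}w)$. By Hoeffding's lemma, Jensen's inequality and \eqref{eq:subg},
\[
\E_Q\mathcal D^2\le\E_Q\exp\Bigl(\tfrac12\sum_i\inner{J_i}w^2\Bigr)\le\frac1N\sum_i\E_Q\,e^{N\inner{J_i}w^2/2}\le(1-N\iota^2)^{-1/2}\le\sqrt2 .
\]
By Cauchy--Schwarz, the event $\norm{V_{p^0}}>2$ has probability at most $2N^{-4}$ under the true law. We always have $\norm{V_{p^0}}\le N$ and $\Pi\le2N$. Theorem~\ref{thm:controller} therefore bounds the cost by $C+128\,\E\Pi$. Now apply \eqref{eq:Pi} and Step~1. \hfill$\square$

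\subsection{Proof of Theorem~\ref{thm:instance}(ii)}

The idea is that the reference path reveals a definite amount about the labels, while an algorithm's output reveals nothing about labels it has not seen.

Let $\xi_i=(y_i-f_i)/\sqrt{f_i(1-f_i)}$, so that $z_i=\xi_i\tilde J_i$. The $\xi_i$ are independent with mean $0$ and variance $1$, and $|\xi_i|\le\sqrt N$. Below, $\E$ refers to calibrated $y$ and $w\sim P_y$. Let $X(w)$ be a measurable maximizer in \eqref{eq:gamma}, and define
\[
\Psi(\xi,w)=\bigl(\xi-\E[\xi\mid w]\bigr)^\top X(w)\bigl(\xi-\E[\xi\mid w]\bigr)\in[0,4N^3].
\]

\noindent\textbf{Step 1: Unseen labels keep their variance.}
Let $n$ be the number of queries, and count an abort as an arbitrary output. Given the algorithm's coins and observations, its output is fixed and the unqueried $\xi_i$ keep their prior law. The conditional mean of $\Psi$ is therefore at least $\sum_{i\text{ unqueried}}X_{ii}=N-n$. By losslessness,
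\begin{equation}
N-\E_{\mathrm{alg}}[n]\le\E_{\mathrm{alg}}\Psi\le\E\Psi+4N^3\delta\le\E\Psi+4 .
\label{eq:unseen}
\end{equation}

\noindent\textbf{Step 2: A second-moment identity.}
Put $\psi_i=\xi_i-\inner{\tilde J_i}{w-\sum_l\xi_l\tilde J_l}$. We claim that, for every function $G(w)$ with $|G|\le4$ and all $i\ne j$,
\begin{equation}
\E[G\psi_i\psi_j]=\E[GK_{ij}]+O(\iota^3),\qquad \E[G\psi_i^2]=\E[G(1+K_{ii})]+O(\iota).
\label{eq:ibp}
\end{equation}
Let $Q$ now be the joint law in which the run omits $z_i$ and $z_j$. Under $Q$, the pair $(\xi_i,\xi_j)$ is independent of $w$ and of the other labels. Also, $\omega=w-\sum_{l\ne i,j}\xi_l\tilde J_l$ satisfies \eqref{eq:subg} conditionally on the labels.

Write $h_l=\inner{\tilde J_l}\omega$. The true law has density $e^{A_1-A_2}$ with respect to $Q$, where
\[
A_1=\xi_ih_i+\xi_jh_j,\qquad A_2=\tfrac12\|\xi_i\tilde J_i+\xi_j\tilde J_j\|^2 .
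\]
Moreover $\psi_i=\xi_i-h_i+\xi_iK_{ii}+\xi_jK_{ij}$, and symmetrically for $\psi_j$.

Expand $e^{A_1-A_2}\psi_i\psi_j$, counting $h$ as first order and $K$ as second order, and average over $(\xi_i,\xi_j)$. The terms of order zero and one are $\xi_i\xi_j$ and $\xi_i\xi_jA_1-\xi_ih_j-\xi_jh_i$, which average to zero. The second-order terms and their averages are
\begin{align*}
\xi_i\xi_j\bigl(\tfrac12A_1^2-A_2\bigr)&\ \longmapsto\ h_ih_j-K_{ij},\\
-A_1(\xi_ih_j+\xi_jh_i)&\ \longmapsto\ -2h_ih_j,\\
h_ih_j+\xi_i(\xi_iK_{ij}+\xi_jK_{jj})+\xi_j(\xi_iK_{ii}+\xi_jK_{ij})&\ \longmapsto\ h_ih_j+2K_{ij}.
\end{align*}
These sum to $K_{ij}$.

To bound the remainder, let $H=|\inner{J_i}\omega|+|\inner{J_j}\omega|+\iota$. Both $\tilde J_l$ and $\xi_l\tilde J_l$ are multiples of $J_l$ by a factor in $[-1,1]$. The remainder is therefore at most $C(1+|\xi_i|)(1+|\xi_j|)H^3e^{CH}$, which has $Q$-mean $O(\iota^3)$ by \eqref{eq:subg}. Thus $\E[G\psi_i\psi_j]=\E_Q[GK_{ij}]+O(\iota^3)$. Since $|K_{ij}|\le\iota^2$ and $\E_Q|e^{A_1-A_2}-1|=O(\iota)$, we may replace $\E_Q$ by $\E$. This proves the first identity.

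For the second, the same change of measure gives $|e^{A_1-A_2}\psi_i^2-\xi_i^2|\le C(1+\xi_i^2)He^{CH}$. Hence $\E[G\psi_i^2]=\E_Q[G]+O(\iota)=\E[G]+O(\iota)$, and $K_{ii}\le\iota^2$.

\medskip\noindent\textbf{Step 3: What the reference path reveals.}
Let $\tilde J$ be the matrix with columns $\tilde J_i$. The estimate $\hat\xi(w)=(I+K)^{-1}\tilde J^\top w$ satisfies $\xi-\hat\xi=(I+K)^{-1}\psi$. Put $\mathbf G=(I+K)^{-1}X(I+K)^{-1}$. The absolute row sums of $K$ are at most $N\iota^2\le\frac12$, so those of $(I+K)^{-1}$ are at most $2$. Since $|X_{ij}|\le1$, the entries of $\mathbf G$ are at most $4$ in absolute value.

The conditional mean minimizes every positive semidefinite quadratic loss. Applying \eqref{eq:ibp} to each entry of $\mathbf G$ therefore gives
\[
\E\Psi\le\E[\psi^\top\mathbf G\psi]=\E\inner{\mathbf G}{I+K}+O(N\iota+N^2\iota^3)=\E\inner X{(I+K)^{-1}}+O(M).
\]
Since $\norm K\le M^2/N$, we have $(I+K)^{-1}\preceq I-K/(1+M^2/N)$. It follows that
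\[
\E\Psi\le N-\frac{\bar\Gamma}{1+M^2/N}+O(M).
\]
Combining this with \eqref{eq:unseen} completes the proof. \hfill$\square$

\end{document}
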